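\documentclass[preprint,authoryear,11pt,a4paper]{elsarticle}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\lE}{\underline{E}}
\newcommand{\uE}{\overline{E}}
\newcommand{\dn}{\downarrow}
\newcommand{\up}{\uparrow}

\begin{document}

\begin{frontmatter}
\title{Sharp Approximation Ratios and Exact Single-Stage Models for Multistage Power Flexibility Aggregation with Energy Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A distribution system can offer its flexibility to the transmission system as one interval of aggregate power per period. With energy storage systems (ESSs) and sequentially revealed setpoints, choosing these intervals is a multistage robust optimization problem. Xie and Chen proved that five models of this problem satisfy Envelope $\leq$ Rectangular $\leq$ Multistage $\leq$ Two-Stage $\leq$ Outer, but did not bound the gaps. This paper proves sharp reverse inequalities. First, we describe the network by a constant $\gamma\geq1$, which equals $1$ for radial networks with line limits. If the system can operate with its ESSs on standby, then Outer $\leq\max\{2,\gamma\}\cdot$Rectangular for any horizon and any number of non-ideal ESSs. The constant is the best possible for every $\gamma$, even if Outer is replaced by Multistage. Second, for $\gamma=1$ we prove that Two-Stage $=$ Outer and that the Rectangular model is exactly a single-stage program with two operating points per period. Third, on arbitrary convex networks, standby implies Outer $\leq(2T-1)\cdot$Envelope for $T$ periods under convex ESS constraints, and Two-Stage $\leq2\cdot$Multistage for a single ESS. Examples with at most four nodes show that none of these constants can be lowered and that the standby assumption cannot be dropped.
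\end{abstract}

\begin{keyword}
OR in energy, multistage robust optimization, energy storage, power flexibility aggregation, approximation ratio
\end{keyword}
\end{frontmatter}

\section{Introduction}

Distributed generators (DGs), flexible loads, and energy storage systems (ESSs) can help balance the transmission system, but they are too small and too numerous to be dispatched there one by one. The distribution system operator (DSO) therefore reports an interval of substation power for each period. The transmission system operator (TSO) picks a setpoint from each interval, and the DSO must realize it without knowing the later ones. Since the state-of-charge (SoC) of the ESSs couples the periods, finding the widest intervals is a multistage robust optimization (RO) problem.

\citet{xie2025} formulated this \emph{Multistage} model and placed it between two inner and two outer approximations. Their main result (Theorem~1 there) orders the optimal values:
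\begin{align}
\label{eq:chain}
\text{Envelope}\leq\text{Rectangular}\leq\text{Multistage}\leq\text{Two-Stage}\leq\text{Outer}.
\end{align}
It also states that Rectangular $=$ Multistage for one ESS and that all five models agree without ESSs. Under convex ESS constraints, it solves the Multistage model by enumerating $2^T$ trajectories, where $T$ is the number of periods.

Two questions remain. The first is accuracy. With two or more ESSs, \eqref{eq:chain} does not say how much flexibility an inner approximation may lose. The second is computation. The Rectangular and Two-Stage models are themselves two-stage RO problems, solved by column-and-constraint generation (C\&CG) or by exponential enumeration. This paper addresses both questions, and its contributions are the following.

1) \emph{Sharp approximation ratio:} We introduce a network constant $\gamma\geq1$. Assuming that the system can run with its ESSs on standby, we prove
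\[
\text{Outer}\leq\max\{2,\gamma\}\cdot\text{Rectangular}.
\]
The bound holds for all horizons, numbers of ESSs, and efficiencies. The proof turns any Outer solution into a nonanticipative one by an explicit formula. We show that $\gamma=1$ for radial DC networks, and we bound $\gamma$ for meshed networks and voltage-limited feeders.

2) \emph{Exact single-stage models:} For $\gamma=1$, we reduce the Rectangular model to a program with two operating points per period, and we prove Two-Stage $=$ Outer. Both results allow the nonconvex constraint that forbids simultaneous charging and discharging. Neither needs the standby assumption.

3) \emph{Arbitrary convex networks:} Under standby alone, we prove Outer $\leq(2T-1)\cdot$Envelope for convex ESS constraints and Two-Stage $\leq2\cdot$Multistage for one ESS.

4) \emph{Matching examples:} All these constants are optimal. In particular, the worst ratio of Multistage to Rectangular in an uncongested network jumps from $1$ to $2$ when a second ESS is added.

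Section~\ref{sec:review} discusses earlier work, and Section~\ref{sec:model} states the models and assumptions. Section~\ref{sec:solution} develops the results and collects them in Theorem~\ref{thm:main}. Section~\ref{sec:case} gives the examples, and Section~\ref{sec:conclusion} concludes. The lemmas and propositions are proved in \ref{sec:proof}.

\section{Related Literature}
\label{sec:review}

\subsection{Power Flexibility Aggregation}

Time-decoupled aggregation and the envelope method are due to \citet{chen2020}. \citet{chen2021} formulated the two-stage model and solved it by C\&CG. The closest work to ours is \citet{xie2025}, from which we take the setting and all five models in \eqref{eq:chain}.

Another line of research describes the whole set of aggregate trajectories that are feasible with full foresight. \citet{wen2022} derived an exact inequality description. \citet{mukhi2025a} showed that lossless devices yield generalized polymatroids, and \citet{mukhi2025b} added network limits for electric vehicle fleets. In these lossless settings, Two-Stage $=$ Outer can be read off from the description. Losses destroy the polymatroid structure \citep[Remark~3]{mukhi2025a}, and \citet{xu2026} treat them by inner approximation.

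We keep only one feature of generalized polymatroids, their classical \emph{linking property} \citep{frank1988,frank2011}, and show that it survives losses and nonconvexity. Lemma~\ref{lemma:intersection} is an analogue, for possibly nonconvex sets, of Frank's criterion for two generalized polymatroids to intersect. Our network estimates borrow two further ideas: the congestion ratio of electrical routing \citep{kelner2011} and Kato's inequality for the Laplacian \citep{kato1972,brezis2008}.

\subsection{Multistage RO with Energy Storage}

Protecting future feasibility by optimized SoC ranges is an established technique in robust scheduling \citep{cobos2018,zhou2021}. \citet{zou2018} studied safe dispatch sets for systems with storage. \citet{li2019} defined a price of causality, which compares the costs of procuring resources with and without foresight. Our ratio of Two-Stage to Multistage is its counterpart for offered flexibility. We are not aware of earlier worst-case ratios between the models in \eqref{eq:chain}, or of an exact formulation of the Rectangular model whose size is polynomial in the number of ESSs.

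\section{Time-Decoupled Power Flexibility Aggregation Models}
\label{sec:model}

Inequalities, minima, maxima, and products such as $\kappa e$ are taken componentwise. For vectors $a\leq b$, the box between them is $[a,b]$.

\subsection{Component Models}

There are $T$ periods of length $\tau$ and $n$ ESSs. In period $t$, the substation injects the aggregate power $p_t^A$ at node $1$, and ESS $i$ injects $p_{it}^S\in P_i=[-\overline P_i^{SC},\overline P_i^{SD}]$, where both limits are positive. We call $x_t=(p_t^A,p_t^S)$ an \emph{operating point}. Let $Q_t\subseteq\mathbb R\times\prod_iP_i$ be the set of operating points allowed by the loads, DGs, converters, and power flow model. It is the projection of the convex set $C_t$ of \citet{xie2025}, and we assume that it is nonempty and compact.

ESS $i$ has efficiencies $\eta_i^{SC},\eta_i^{SD}\in(0,1]$ and retention factor $\kappa_i\in(0,1]$. The SoC vector $e_t$ must stay in $X=[\lE,\uE]$, where $\lE\geq0$ and $e_0\in X$ is given. With $u_{it}$ denoting the energy withdrawn from ESS $i$, the operational constraints are
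\begin{subequations}
\label{eq:cons}
\begin{align}
\label{eq:cons-a}
&(p_t^A,p_t^S)\in Q_t,\qquad F_i(p_{it}^S)\leq u_{it}\leq G_i(p_{it}^S)\quad\forall i,\\
&e_t=\kappa e_{t-1}-u_t\in X,
\end{align}
\end{subequations}
where $F_i(p)=\tau\max\{p,0\}/\eta_i^{SD}+\tau\eta_i^{SC}\min\{p,0\}$. The choice of $G_i$ covers both ESS models of \citet{xie2025}.

\begin{itemize}
\item Under \emph{general ESS constraints}, simultaneous charging and discharging are forbidden, and $G_i=F_i$.
\item Under \emph{convex ESS constraints} \citep{shen2021}, the pair $(p_{it}^S,u_{it})$ ranges over the convex hull of the graph of $F_i$ on $P_i$. Thus $G_i$ is the affine function that agrees with $F_i$ at both ends of $P_i$.
\end{itemize}
In both cases, $F_i$ and $G_i$ are continuous and increasing, and $F_i\leq G_i$ on $P_i$. For ideal ESSs, whose efficiencies equal $1$, the two models coincide. Our results hold for both models unless stated otherwise.

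\subsection{Aggregation Models}

The DSO offers a region $[p^{A\vee},p^{A\wedge}]\subseteq\mathbb R^T$ with widths $w=p^{A\wedge}-p^{A\vee}\geq0$. A trajectory $p^A$ is \emph{realizable} if it extends to a solution of \eqref{eq:cons} for all $t$. Each of the five models maximizes a flexibility index $\phi$ over the regions that meet its requirement below.

\begin{itemize}
\item \textbf{Outer:} The two trajectories $p^{A\vee}$ and $p^{A\wedge}$ are realizable.
\item \textbf{Two-Stage:} Every trajectory in the region is realizable.
\item \textbf{Multistage:} Every trajectory in the region is realizable by a policy whose decisions in period $t$ depend only on $p_1^A,\dots,p_t^A$.
\item \textbf{Rectangular:} There are nonempty boxes $\mathcal E_t=[e_t^\dn,e_t^\up]\subseteq X$, $0\leq t\leq T$, with $e_0\in\mathcal E_0$ and the following property. For all $t\geq1$, $e\in\mathcal E_{t-1}$, and $p_t^A\in[p_t^{A\vee},p_t^{A\wedge}]$, some solution of \eqref{eq:cons-a} has $\kappa e-u_t\in\mathcal E_t$.
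\item \textbf{Envelope:} For each $t$, there are solutions of \eqref{eq:cons-a} for $p_t^{A\vee}$ and $p_t^{A\wedge}$ whose withdrawals lie in a box $[u_t^\dn,u_t^\up]$. The two SoC trajectories generated from $e_0$ by $u^\dn$ and by $u^\up$ stay in $X$.
\end{itemize}

A model's name also denotes its optimal value. Our equalities are proved for the feasible regions, so they hold for every index. For ratios, we assume that $\phi$ is a function of the widths with $\phi(\lambda w)=\lambda\phi(w)$ for $\lambda>0$. The weighted sum $\sum_t\omega_tw_t$ and the geometric mean are examples. Each ratio $\rho$ is proved by constructing a region with widths exactly $w/\rho$, so the index $\sum_t\log w_t$ loses at most $T\log\rho$.

\subsection{Standby Operation and the Linking Property}

The ratios require that the system does not depend on its ESSs merely to remain feasible.

\begin{assumption}[Standby]
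\label{as:standby}
For each $t$, there is a point $x_t^0=(p_t^{A0},p_t^{S0})\in Q_t$ with
\[
(1-\kappa_i)\lE_i/\eta_i^{SC}\;\leq\;-\tau p_{it}^{S0}\;\leq\;(1-\kappa_i)\eta_i^{SD}\uE_i\qquad\forall i.
\]
\end{assumption}

If each ESS has $\kappa_i=1$ or $\lE_i=0$, the assumption holds whenever the system can be operated with all ESSs idle. Otherwise, it asks for a small charge that offsets self-discharge.

\begin{definition}[Linking]
\label{def:linking}
A set $Q\subseteq\mathbb R^d$ is \emph{linking} if it meets every box $[a,b]$ for which there are $y,z\in Q$ with $y\geq a$ and $z\leq b$. For convex $Q$, $x^0\in Q$, and $\gamma\geq1$, let $Q^{[\gamma]}=x^0+(Q-x^0)/\gamma$. We call $Q$ \emph{$\gamma$-linking at $x^0$} if it meets every box $[a,b]$ for which there are $y,z\in Q^{[\gamma]}$ with $y\geq a$ and $z\leq b$.
\end{definition}

The \emph{system} is linking if every $Q_t$ is. Under Assumption~\ref{as:standby}, it is $\gamma$-linking if every $Q_t$ is $\gamma$-linking at $x_t^0$. For convex sets, $1$-linking is the same as linking, and the condition becomes weaker as $\gamma$ grows.

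\begin{lemma}
\label{lemma:sandwich}
Let $Q\subseteq R$ be convex sets containing $x^0$. If $R$ is $\gamma$-linking at $x^0$ and $R^{[\sigma]}\subseteq Q$ for some $\sigma\geq1$, then $Q$ is $\sigma\gamma$-linking at $x^0$.
\end{lemma}

Boxes are linking. Hence any convex power flow model has a finite $\gamma$ if $x_t^0$ is interior to $Q_t$. Common network models admit explicit values.

\begin{proposition}
\label{prop:network}
Suppose that reactive powers are absent or fixed. Let each device be confined to an interval of active power, and let the network be described by a compact convex set $N$ of nodal active injections. In (b) and (c), fix a dispatch of the devices that realizes $x_t^0$.
\begin{enumerate}[(a)]
\item Suppose $N$ is a Minkowski sum of compact convex sets, one per line, each consisting of the pairs of powers that can enter the line at its two ends. Suppose that for each end, some pair maximizes the power entering there and minimizes the power entering at the other end. Then $Q_t$ is linking. This includes every radial DC network with line limits.
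\item Consider a DC network with ratings $\bar f_\ell$ and standby flows $|f_\ell^0|<\bar f_\ell$. Let the matrix $H$ map any vector of line flows to the DC flows with the same nodal injections. Then $Q_t$ is $\gamma$-linking at $x_t^0$ with
\[
\gamma=\max\Big\{1,\ \max_\ell\frac{\sum_k|H_{\ell k}|\bar f_k-|f_\ell^0|}{\bar f_\ell-|f_\ell^0|}\Big\}.
\]
\item Consider the linearized DistFlow model with positive resistances, a fixed substation voltage, and no line limits. Let the other squared voltages be confined to a band of width $\Delta$, and let them be at least $\delta>0$ from both ends of the band on standby. Then $Q_t$ is $\gamma$-linking at $x_t^0$ with $\gamma=1+\Delta/\delta$.
\end{enumerate}
\end{proposition}

Part (a) allows lossy lines, modeled by the convex hull of a curve along which one power increases and the other decreases. Part (b) gives $\gamma<2$ for a ring of identical lines with zero standby flows. The bound in (c) is independent of the size and impedances of the feeder. If line and voltage limits are both present, Lemma~\ref{lemma:sandwich} applies with $R$ taken from (a) or (c), at the cost of the factor $\sigma$.

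\section{Solution Methods}
\label{sec:solution}

We first give the two exact reformulations, then the approximation guarantees, and finally the resulting comparison of the models.

\subsection{Exact Reformulation of the Rectangular Model}

The Rectangular model constrains every point of each SoC box. The following \emph{Corner} model keeps only the lowest corner with the lowest setpoint and the highest corner with the highest setpoint:
\begin{subequations}
\label{eq:corner}
\begin{align}
\textbf{Corner}:\ \max\ &\phi\nonumber\\
\label{eq:corner-a}
\text{s.t.}\ &x_t^\vee=(p_t^{A\vee},p_t^{S\vee})\in Q_t,\ \ x_t^\wedge=(p_t^{A\wedge},p_t^{S\wedge})\in Q_t,\ \ p_t^{A\vee}\leq p_t^{A\wedge},\\
\label{eq:corner-b}
&\lE\leq e_0^\dn\leq e_0\leq e_0^\up\leq\uE,\qquad\lE\leq e_t^\dn\leq e_t^\up\leq\uE,\\
\label{eq:corner-c}
&e_{it}^\dn\leq\kappa_ie_{i(t-1)}^\dn-F_i(p_{it}^{S\vee}),\qquad e_{it}^\up\geq\kappa_ie_{i(t-1)}^\up-G_i(p_{it}^{S\wedge}),
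\end{align}
\end{subequations}
for all $i$ and $1\leq t\leq T$. Only the SoC bounds are ordered. The ESS powers are not, so one SoC range may shrink while another grows.

The difficulty lies in states where some ESSs are nearly full and others nearly empty. The next lemma expresses the requirement at such a state as a box of powers, which is the situation of Definition~\ref{def:linking}.

\begin{lemma}
\label{lemma:limits}
Fix $t$, and suppose that $p_t^{S\vee},p_t^{S\wedge}\in\prod_iP_i$ and the SoC bounds satisfy \eqref{eq:corner-b} and \eqref{eq:corner-c}. For each $e\in[e_{t-1}^\dn,e_{t-1}^\up]$, there are $a\leq b$ in $\prod_iP_i$ with $a\leq p_t^{S\wedge}$ and $p_t^{S\vee}\leq b$ such that the following holds. For every $p^S\in[a,b]$, some $u$ with $F_i(p_i^S)\leq u_i\leq G_i(p_i^S)$ for all $i$ satisfies $\kappa e-u\in[e_t^\dn,e_t^\up]$.
\end{lemma}

\begin{proposition}
\label{prop:corner}
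Every region feasible in the Rectangular model is feasible in the Corner model. Conversely, the region and SoC boxes of a solution of \eqref{eq:corner} are feasible in the Rectangular model if the system is linking. They are also feasible if the system is $\gamma$-linking and $x_t^\vee,x_t^\wedge\in Q_t^{[\gamma]}$ for all $t$.
\end{proposition}

Vertex enumeration for the Rectangular model uses $2^{n+1}T$ operating points, whereas \eqref{eq:corner} uses $2T$. With convex ESS constraints, a radial DC network, and a linear index, \eqref{eq:corner} is a linear program whose numbers of variables and constraints are linear in $T$ and in the system size. With general ESS constraints, only the second inequality in \eqref{eq:corner-c} is nonconvex, and it needs one binary variable per ESS and period. The greedy disaggregation of \citet[Algorithm~2]{xie2025} uses only the SoC boxes, so it applies unchanged.

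\subsection{Exact Reformulation of the Two-Stage Model}

A schedule must lie in two sets. One describes the network period by period, and the other describes the storage device by device. The first lemma below gives a condition for such sets to meet, and the second verifies its hypothesis for storage.

\begin{lemma}
\label{lemma:intersection}
Let $Q,R\subseteq\mathbb R^d$ be compact linking sets, not necessarily convex. If there are $y,z\in Q$ and $r,s\in R$ with $y\geq r$ and $z\leq s$, then $Q\cap R\neq\varnothing$.
\end{lemma}

\begin{lemma}
\label{lemma:storage}
Let $Z_i\subseteq P_i^T$ be the set of power trajectories that ESS $i$ can follow from $e_{i0}$ within its SoC limits. Then $Z_i$ is compact and linking.
\end{lemma}

\begin{proposition}
\label{prop:outer}
If the system is linking, then the Two-Stage and Outer models have the same feasible regions.
\end{proposition}

\citet[Table~2]{xie2025} report equal Two-Stage and Outer values in all their test cases. Proposition~\ref{prop:outer} shows that this must happen on every radial DC network.

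\subsection{Inner Approximation Based on the Outer Model}

The two SoC trajectories of an Outer solution may cross, so they need not bound a box. We repair this by moving the operating points toward standby and the two trajectories toward opposite SoC limits.

\begin{lemma}
\label{lemma:mixing}
Let Assumption~\ref{as:standby} hold, and let $(x^\vee,u^\vee,e^\vee)$ and $(x^\wedge,u^\wedge,e^\wedge)$ satisfy \eqref{eq:cons} for all $t$. Let $\theta\in[0,1]$ satisfy $e_t^\vee-e_t^\wedge\leq\theta(\uE-\lE)$ for all $t$; the value $\theta=1$ always does. For $0<\lambda\leq1/(1+\theta)$, define
\begin{equation}
\label{eq:mixing}
\begin{aligned}
\hat x_t^\vee&=\lambda x_t^\vee+(1-\lambda)x_t^0,&\qquad e_t^\dn&=\lambda e_t^\vee+(1-\lambda)\lE,\\
\hat x_t^\wedge&=\lambda x_t^\wedge+(1-\lambda)x_t^0,& e_t^\up&=\lambda e_t^\wedge+(1-\lambda)\uE.
\end{aligned}
\end{equation}
Then $(\hat x^\vee,\hat x^\wedge,e^\dn,e^\up)$ satisfies \eqref{eq:corner-b} and \eqref{eq:corner-c}.
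\end{lemma}

The same scaling puts the operating points into $Q_t^{[1/\lambda]}$. It therefore serves both to order the SoC bounds and to meet the network condition in Proposition~\ref{prop:corner}. This is why the two losses combine as a maximum rather than a product.

\begin{proposition}
\label{prop:ratio}
Let Assumption~\ref{as:standby} hold and the system be $\gamma$-linking. Take an Outer solution with widths $w$, and let $\theta$ be as in Lemma~\ref{lemma:mixing}. Then \eqref{eq:mixing} with $\lambda=1/\max\{1+\theta,\gamma\}$ gives a feasible solution of the Rectangular model with widths $\lambda w$.
\end{proposition}

In particular, suppose the system is linking and an optimal Outer solution has $e^\vee\leq e^\wedge$. Then $\theta=0$, and this solution is optimal for the Multistage model.

\subsection{Guarantees for Arbitrary Convex Networks}

The next two results make no use of the linking property.

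\begin{proposition}
\label{prop:envelope}
Let Assumption~\ref{as:standby} hold under convex ESS constraints. If the Outer model admits widths $w$, then the Envelope model admits widths $w/(2T-1)$.
\end{proposition}

\begin{proposition}
\label{prop:single}
Let Assumption~\ref{as:standby} hold with $n=1$. If the Two-Stage model admits widths $w$, then the Rectangular model admits widths $w/2$.
\end{proposition}

\subsection{Comparison of Solution Methods}

Propositions~\ref{prop:corner}--\ref{prop:single} and \eqref{eq:chain} give parts (i)--(iv) of the main theorem. Its last two sentences are proved in Section~\ref{sec:case}.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{as:standby} hold.
\begin{enumerate}[(i)]
\item If the system is $\gamma$-linking, then
\[
\text{Rectangular}\leq\text{Multistage}\leq\text{Two-Stage}\leq\text{Outer}\leq\max\{2,\gamma\}\cdot\text{Rectangular}.
\]
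\item If the system is linking, then
\[
\text{Corner}=\text{Rectangular}\leq\text{Multistage}\leq\text{Two-Stage}=\text{Outer}\leq2\cdot\text{Corner}.
\]
The two equalities also hold without Assumption~\ref{as:standby}.
\item Under convex ESS constraints, $\text{Outer}\leq(2T-1)\cdot\text{Envelope}$.
\item With one ESS, $\text{Two-Stage}\leq2\cdot\text{Multistage}$.
\end{enumerate}
No constant can be lowered, for any $\gamma\geq1$ in (i) or any $T$ in (iii). In (i) and (ii), the constants are optimal even for the ratio of Multistage to Rectangular.
\end{theorem}

\section{Case Studies}
\label{sec:case}

All examples use DC power flow with equal reactances, the index $\sum_t\omega_tw_t$, and $\tau=1$. The ESSs are ideal, with $\kappa_i=1$, SoC range $[0,2]$, and initial SoC $1$. A \emph{flexible injection} of size $g$ is a load and a DG, each with range $[0,g]$. Lines without a stated rating are never congested. Unless noted, Assumption~\ref{as:standby} holds with $x_t^0=0$.

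For a Rectangular solution, let $W_t=\sum_i(e_{it}^\up-e_{it}^\dn)\in[0,2n]$. In a period without loads or DGs, the total SoC changes by $p_t^A$. Starting from the highest corner with $p_t^{A\wedge}$ and from the lowest with $p_t^{A\vee}$, we get
\begin{align}
\label{eq:growth}
W_t\geq W_{t-1}+w_t.
\end{align}

\begin{example}[The factor $2$ in (i) and (ii)]
\label{eg:two}
Two nodes joined by a line each have an ESS, with power limits $2$ and $1/k$. The system is linking by Proposition~\ref{prop:network}(a). The horizon has $m$ cycles. Each consists of an offer period, $k$ transfer periods, a second offer period, a reset period, and $k$ more transfer periods. Offer periods have weight $1$, and all others have weight $0$. A flexible injection of size $2$ is available in reset periods only.

Offer $[-1,1]$ in offer periods and $\{0\}$ otherwise. If the two setpoints of a cycle are $\xi$ and $\xi'$, move the deviation $e-(1,1)$ through the five phases as follows:
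\[
(0,0)\to(\xi,0)\to(0,\xi)\to(\xi',\xi)\to(-\xi,\xi)\to(0,0).
\]
Transfers run at power $|\xi|/k$, and the reset needs power $|\xi+\xi'|\leq2$. The policy is nonanticipative, so Multistage $\geq4m$.

In a reset period, the two SoC ranges of a Rectangular solution shrink by at most $2$ and $2/k$. All other periods satisfy \eqref{eq:growth}. Summing over time gives Rectangular $\leq4+m(2+2/k)$. The ratio tends to $2$ as $m,k\to\infty$. The loss arises because the policy uses states $(-\xi,\xi)$ whose deviations cancel, and a box cannot record this relation.
\end{example}

\begin{example}[The factor $\gamma$ in (i)]
\label{eg:gamma}
Fix $\gamma\geq1$. In a triangle, nodes $2$ and $3$ have ESSs with power limit $1$, and the line between them has rating $2/(3\gamma)$. Indexing the ESSs by their nodes, this limit reads $|p_{2t}^S-p_{3t}^S|\leq2/\gamma$. Let $T=2m$. Odd periods have weight $1$ and no loads or DGs. Even periods have weight $0$ and a flexible injection of size $2$ at node $1$.

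Without the line limit, the set of operating points is that of an uncongested radial network, so it is linking. Scaling this set by $1/\gamma$ enforces the limit. By Lemma~\ref{lemma:sandwich}, the system is $\gamma$-linking.

Offer $[-2,2]$ in odd periods and split the setpoint equally. Offer $\{0\}$ in even periods and return both ESSs to SoC $1$. This gives Multistage $\geq4m$.

The difference of the two SoCs changes by at most $2/\gamma$ per period. For a Rectangular solution and $\{i,j\}=\{2,3\}$, it follows that
\[
e_{it}^\up-e_{jt}^\dn\geq e_{i(t-1)}^\up-e_{j(t-1)}^\dn-2/\gamma.
\]
Adding the two inequalities gives $W_t\geq W_{t-1}-4/\gamma$. Using this in even periods and \eqref{eq:growth} in odd periods, we get Rectangular $\leq4+4m/\gamma$. The ratio is thus at least $m/(1+m/\gamma)$, which tends to $\gamma$.

The same policy gives Corner $\geq4m$, with boxes alternating between $\{(1,1)\}$ and $X$. Hence Corner $=$ Rectangular can fail for every $\gamma>1$. For $\gamma=1$, we instead obtain Rectangular $\geq4m$. Here Envelope $\leq4$, because its SoC ranges obey \eqref{eq:growth} in odd periods and never shrink. So the Envelope model has no horizon-independent guarantee, even for linking systems.
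\end{example}

\begin{example}[The factor $2T-1$ in (iii)]
\label{eg:horizon}
In the ring $1$--$2$--$3$--$4$--$1$, node $3$ has an ESS with power limit $2$, and line $3$--$4$ has rating $0$. The nodal injections $\nu$ must then satisfy $\sum_j\nu_j=0$ and $\nu_1+2\nu_2+3\nu_3=0$. Odd periods have weight $1$ and a flexible injection of size $4$ at node $2$, so $p_t^S=p_t^A$. Even periods have weight $1/3$ and the same injection at node $4$ instead, so $p_t^S=-p_t^A/3$.

Over any region, the final SoC ranges over an interval of length $\sum_t\omega_tw_t$. Hence Two-Stage $\leq2$. The Envelope model attains $2$ by offering $[-1,1]$ in period $1$ only. In contrast, $p^{A\wedge}=-p^{A\vee}=(1,6,2,6,2,\dots)$ is feasible in the Outer model, since both SoC trajectories alternate between $0$ and $2$. Its value is $2(2T-1)$.

Thus (iii) holds with equality, and Two-Stage $=$ Outer fails on meshed networks. A small rating $\varepsilon>0$ changes the bound only to Two-Stage $\leq2+8\varepsilon T$.
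\end{example}

\begin{example}[The factor $2$ in (iv), and the role of standby]
\label{eg:standby}
This example adapts Example~2 of \citet{xie2025}. An ESS with power limit $2$ sits at node $2$, behind a line with rating $2$. Period $1$ has weight $0$ and a flexible injection of size $1$ at node $2$. Period $2$ has weight $1$ and no loads or DGs.

With $p_1^A=0$, any $e_1\in[0,2]$ can be reached. With foresight, the DSO can therefore offer $[-2,2]$ in period $2$. Without foresight, $e_1$ is fixed first, and the largest width is $2$. Hence Two-Stage $=4$ and Multistage $=2$.

Now add a third period with weight $0$ and a fixed load of $4$ at node $2$. The system is still linking, but Assumption~\ref{as:standby} fails, and feasibility forces $e_2=2$. The Two-Stage model can offer $[0,2]$ in period $2$ by choosing $e_1=2-p_2^A$, whereas Multistage $=0$. So no finite ratio holds without standby.
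\end{example}

\section{Conclusion}
\label{sec:conclusion}

This paper complements the ordering \eqref{eq:chain} with sharp reverse inequalities and two exact reformulations. Under standby, the results suggest the following practice. 1) On radial networks with line limits, solve the Corner and Outer models. These two single-stage programs replace both C\&CG procedures and bracket the Multistage value within a factor of $2$. 2) On other networks, formula \eqref{eq:mixing} converts an Outer solution into a nonanticipative one and loses at most a factor of $\max\{2,\gamma\}$. 3) Use the Envelope model with care over long horizons, since its loss can grow linearly in $T$.

We have not obtained a polynomial-size exact formulation of the Multistage model with several ESSs. Example~\ref{eg:two} shows that any guarantee better than $2$ requires SoC ranges that couple different ESSs. Sharper values of $\gamma$ for feeders with line limits, voltage limits, and reactive power dispatch together would also be useful.

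\appendix

\section{Proofs}
\label{sec:proof}

\begin{proof}[Proof of Lemma~\ref{lemma:sandwich}]
Translate so that $x^0=0$. Let $a\leq b$, and let $y,z\in Q/(\sigma\gamma)$ satisfy $y\geq a$ and $z\leq b$. Then $\sigma y,\sigma z\in R/\gamma$, so $R$ meets $[\sigma a,\sigma b]$. Hence $R/\sigma\subseteq Q$ meets $[a,b]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:network}]
\emph{Reduction to the network.} Let $M$ map an operating point to its nodal injections. Each column of $M$ is a standard basis vector. Let $[\underline g,\overline g]$ be the box of net injections of loads and DGs. Then $x\in Q_t$ if and only if the ESS powers lie in their intervals and $Mx+g\in N$ for some $g\in[\underline g,\overline g]$. Let $\nu^0=Mx_t^0+g^0$ be the standby injection. For (a), any point of $Q_t$ can serve as $x_t^0$.

We claim that $Q_t$ is $\gamma$-linking at $x_t^0$ if $N$ is $\gamma$-linking at $\nu^0$. Take $a\leq b$ and $y,z\in Q_t^{[\gamma]}$ with $y\geq a$ and $z\leq b$. Intersect each ESS component of $[a,b]$ with that ESS's interval. Since $y$ and $z$ respect these intervals, the new box is nonempty and still has $y\geq a$ and $z\leq b$.

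Scaling the load and DG injections toward $g^0$ gives $g^y,g^z\in[\underline g,\overline g]$ with $My+g^y,\,Mz+g^z\in N^{[\gamma]}$. The first point is at least $Ma+\underline g$, and the second is at most $Mb+\overline g$. Therefore $N$ meets
\[
[Ma+\underline g,\,Mb+\overline g]=M[a,b]+[\underline g,\overline g],
\]
which means that $Q_t$ meets $[a,b]$.

\emph{A dual criterion.} Let $h(c)=\max_{\nu\in N}c^\top(\nu-\nu^0)$, $c^+=\max\{c,0\}$, and $c^-=\max\{-c,0\}$. Then $N$ is $\gamma$-linking at $\nu^0$ if
\begin{align}
\label{eq:dual}
h(c^+)+h(-c^-)\leq\gamma h(c)\qquad\forall c.
\end{align}
Indeed, translate so that $\nu^0=0$, and take $a\leq b$ and $y,z\in N/\gamma$ with $y\geq a$ and $z\leq b$. If $N$ misses $[a,b]$, strict separation gives $c$ with
\[
h(c)<(c^+)^\top a-(c^-)^\top b\leq(c^+)^\top y-(c^-)^\top z\leq\big(h(c^+)+h(-c^-)\big)/\gamma,
\]
contrary to \eqref{eq:dual}.

\emph{Part (a).} The identity $h(c^+)+h(-c^-)=h(c)$ is unaffected by translation and is preserved by Minkowski sums. So it suffices to check one line. If the entries of $c$ at its ends are both nonnegative or both nonpositive, the identity is trivial. Otherwise, one of the two assumed pairs is a common maximizer in the directions $c^+$ and $-c^-$, and the identity follows.

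In a radial DC network, every vector of line flows is produced by some voltage angles. Thus $N$ is the sum of the segments $\{(f,-f):|f|\leq\bar f_\ell\}$, which satisfy the hypothesis.

\emph{Part (b).} Let $R\supseteq N$ be the set of injections of all flow vectors $f$ with $|f|\leq\bar f$, ignoring the angles. It is linking by the argument for (a). A point of $R^{[\gamma]}$ has DC flows $(1-1/\gamma)f^0+Hf/\gamma$ for some such $f$. On line $\ell$, the magnitude of this flow is at most
\[
(1-1/\gamma)|f_\ell^0|+\frac1\gamma\sum_k|H_{\ell k}|\bar f_k\leq\bar f_\ell.
\]
Hence $R^{[\gamma]}\subseteq N$, and Lemma~\ref{lemma:sandwich} applies.

\emph{Part (c).} Let $v$ be the deviation of the squared voltages from standby. The model reads $\nu-\nu^0=Lv$ with $v_1=0$. Here $(Lv)_j=\sum_k\beta_{jk}(v_j-v_k)$, where $\beta_{jk}=1/(2r_{jk})$ for a line of resistance $r_{jk}$ and $\beta_{jk}=0$ otherwise. The limits are $-\delta_j^-\leq v_j\leq\delta_j^+$ for $j\neq1$, with $\delta_j^\pm\geq\delta$ and $\delta_j^++\delta_j^-=\Delta$. Since $L$ is symmetric,
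\[
h(c)=\sum_{j\neq1}\psi_j\big((Lc)_j\big),\qquad\psi_j(s)=\max\{\delta_j^+s,\,-\delta_j^-s\}.
\]
Each $\psi_j$ is subadditive, with $\psi_j(s)\geq\delta|s|$ and $\psi_j(s)+\psi_j(-s)=\Delta|s|$.

Let $J=\{j:c_j>0\}$. Put $\mu_j=\sum_k\beta_{jk}c_k^-$ for $j\in J$ and $\mu_j=\sum_k\beta_{jk}c_k^+$ for $j\notin J$. Then $\mu\geq0$, and direct substitution gives
\[
\big((Lc^+)_j,\,-(Lc^-)_j\big)=
\begin{cases}
\big((Lc)_j-\mu_j,\ \mu_j\big),&j\in J,\\
\big(-\mu_j,\ (Lc)_j+\mu_j\big),&j\notin J.
\end{cases}
\]
By subadditivity, $h(c^+)+h(-c^-)\leq h(c)+\Delta\sum_j\mu_j$. The entries of $Lc^+$ sum to zero, as do those of $Lc$. Hence
\[
\sum_j\mu_j=\sum_{j\in J}(Lc)_j=-\sum_{j\notin J}(Lc)_j.
\]
One of the last two sums omits node $1$, so $\sum_j\mu_j\leq\sum_{j\neq1}|(Lc)_j|\leq h(c)/\delta$. This proves \eqref{eq:dual} with $\gamma=1+\Delta/\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:limits}]
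Put $\underline u=\kappa e-e_t^\up$ and $\overline u=\kappa e-e_t^\dn$, so that $\underline u\leq\overline u$. By \eqref{eq:corner-c} and the bounds on $e$, we have $G_i(p_{it}^{S\wedge})\geq\underline u_i$ and $F_i(p_{it}^{S\vee})\leq\overline u_i$. We may therefore define
\[
a_i=\min\{p\in P_i:G_i(p)\geq\underline u_i\}\leq p_{it}^{S\wedge},\qquad
b_i=\max\{p\in P_i:F_i(p)\leq\overline u_i\}\geq p_{it}^{S\vee}.
\]
If $b_i<a_i$, any $p$ strictly between them satisfies $\overline u_i<F_i(p)\leq G_i(p)<\underline u_i$, which is impossible. Thus $a\leq b$.

For $p\in[a_i,b_i]$, monotonicity gives $G_i(p)\geq\underline u_i$ and $F_i(p)\leq\overline u_i$. So the intervals $[F_i(p),G_i(p)]$ and $[\underline u_i,\overline u_i]$ share a point $u_i$, and $\kappa_ie_i-u_i\in[e_{it}^\dn,e_{it}^\up]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:corner}]
Take a Rectangular solution. Its requirement at $e_{t-1}^\dn$ and $p_t^{A\vee}$ gives $x_t^\vee\in Q_t$ and $u_t$ with
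\[
e_{it}^\dn\leq\kappa_ie_{i(t-1)}^\dn-u_{it}\leq\kappa_ie_{i(t-1)}^\dn-F_i(p_{it}^{S\vee}).
\]
The requirement at $e_{t-1}^\up$ and $p_t^{A\wedge}$ gives $x_t^\wedge$ and the other inequality of \eqref{eq:corner-c} in the same way.

For the converse, fix $t$, $e\in[e_{t-1}^\dn,e_{t-1}^\up]$, and $p\in[p_t^{A\vee},p_t^{A\wedge}]$. Take $a\leq b$ from Lemma~\ref{lemma:limits}. Then $x_t^\wedge\geq(p,a)$ and $x_t^\vee\leq(p,b)$. Under either hypothesis, $Q_t$ contains a point $(p,p^S)$ with $p^S\in[a,b]$. Lemma~\ref{lemma:limits} then supplies a withdrawal that satisfies \eqref{eq:cons-a} and leads into $[e_t^\dn,e_t^\up]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:intersection}]
Keep $z$ and $s$ fixed. The pairs $(y,r)\in Q\times R$ with $y\geq r$ form a nonempty compact set. Choose one that minimizes $\|r-z\|_1$.

Since $y\geq r$ and $z\leq\max\{r,z\}$, there is $y'\in Q\cap[r,\max\{r,z\}]$. Since $s\geq\min\{y',s\}$ and $r\leq y'$, there is $r'\in R\cap[\min\{y',s\},y']$. Then $(y',r')$ is again an admissible pair. Consider a coordinate $j$.
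\begin{itemize}
\item If $y_j'\leq s_j$, then $r_j'=y_j'\in[r_j,\max\{r_j,z_j\}]$.
\item If $y_j'>s_j$, then $y_j'>z_j$, which forces $y_j'=r_j$. Hence $z_j\leq s_j\leq r_j'\leq r_j$.
\end{itemize}
In both cases, $r_j'$ lies between $r_j$ and $z_j$. Minimality therefore gives $r'=r$. Then $y_j'=r_j$ in both cases, so $y'=r\in Q\cap R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:storage}]
We drop the index $i$. The set $Z$ is a projection of a compact set, so it is compact. Let $a\leq b$, and let $y,z\in Z$ satisfy $y\geq a$ and $z\leq b$, with SoC trajectories $e^y$ and $e^z$. Intersecting $[a,b]$ with $P^T$ preserves these three inequalities, so we may assume $a,b\in P^T$. The withdrawals available with a power in $[a_t,b_t]$ form the interval $[F(a_t),G(b_t)]$. The reachable SoC values are thus
\[
I_0=\{e_0\},\qquad I_t=\big(\kappa I_{t-1}-[F(a_t),G(b_t)]\big)\cap[\lE,\uE].
\]

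We show by induction that $I_t$ is a nonempty compact interval with $\max I_t\geq e_t^y$ and $\min I_t\leq e_t^z$. This is clear for $t=0$. Before the intersection, the two endpoints satisfy
\begin{align*}
\kappa\max I_{t-1}-F(a_t)&\geq\kappa e_{t-1}^y-F(y_t)\geq e_t^y\geq\lE,\\
\kappa\min I_{t-1}-G(b_t)&\leq\kappa e_{t-1}^z-G(z_t)\leq e_t^z\leq\uE.
\end{align*}
So the intersection is nonempty. It keeps both inequalities because $e_t^y\leq\uE$ and $e_t^z\geq\lE$. Finally, $I_T\neq\varnothing$ means that $Z$ meets $[a,b]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:outer}]
Two-Stage feasibility implies Outer feasibility by definition. Conversely, take an Outer solution with ESS powers $p^{S\vee}$ and $p^{S\wedge}$, and let $p^A\in[p^{A\vee},p^{A\wedge}]$. In the space $\mathbb R^{(n+1)T}$ of aggregate and ESS powers, define
\[
Q=\prod_tQ_t,\qquad R=\{p^A\}\times\prod_iZ_i.
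\]
Singletons are linking, and so are products of linking sets. By Lemma~\ref{lemma:storage}, both $Q$ and $R$ are compact and linking. Moreover,
\[
Q\ni(p^{A\wedge},p^{S\wedge})\geq(p^A,p^{S\wedge})\in R,\qquad Q\ni(p^{A\vee},p^{S\vee})\leq(p^A,p^{S\vee})\in R.
\]
Lemma~\ref{lemma:intersection} gives a point of $Q\cap R$, and this point realizes $p^A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:mixing}]
Both $e_t^\dn$ and $e_t^\up$ lie in $X$, and $e_0^\dn\leq e_0\leq e_0^\up$. Also
\[
e_t^\up-e_t^\dn\geq(1-\lambda-\lambda\theta)(\uE-\lE)\geq0.
\]
This proves \eqref{eq:corner-b}.

Fix $i$ and $t$, drop the index $i$, and write $p^0=p_t^{S0}$. By Assumption~\ref{as:standby}, $p^0\leq0$ and
\begin{align}
\label{eq:standby}
-(1-\kappa)\uE\leq\tau p^0/\eta^{SD}\leq F(p^0)\leq-(1-\kappa)\lE.
\end{align}
For $p\in P$ and $\hat p=\lambda p+(1-\lambda)p^0$, we claim that
\begin{align}
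\label{eq:FG}
F(\hat p)\leq\lambda F(p)-(1-\lambda)(1-\kappa)\lE,\qquad G(\hat p)\geq\lambda G(p)-(1-\lambda)(1-\kappa)\uE.
\end{align}
The first inequality follows from the convexity of $F$ and \eqref{eq:standby}. If $G$ is affine, the second follows from $G(p^0)\geq F(p^0)$ and \eqref{eq:standby}. If $G=F$, note that $F$ is positively homogeneous and has slope at most $\tau/\eta^{SD}$. Hence $F(\hat p)\geq\lambda F(p)+(1-\lambda)\tau p^0/\eta^{SD}$, and \eqref{eq:standby} again gives the claim.

Now $u_t^\vee\geq F(p_t^{S\vee})$ and $u_t^\wedge\leq G(p_t^{S\wedge})$. By \eqref{eq:mixing} and \eqref{eq:FG},
\begin{align*}
\kappa e_{t-1}^\dn-e_t^\dn&=\lambda u_t^\vee-(1-\lambda)(1-\kappa)\lE\geq F(\hat p_t^{S\vee}),\\
\kappa e_{t-1}^\up-e_t^\up&=\lambda u_t^\wedge-(1-\lambda)(1-\kappa)\uE\leq G(\hat p_t^{S\wedge}).
\end{align*}
These are the inequalities \eqref{eq:corner-c}.
\end{proof}

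\begin{proof}[Proof of Proposition~\ref{prop:ratio}]
Since $\lambda\leq1/\gamma$ and $Q_t$ is convex, we have $\hat x_t^\vee,\hat x_t^\wedge\in Q_t^{[\gamma]}\subseteq Q_t$. Their aggregate powers differ by $\lambda w_t\geq0$, so \eqref{eq:corner-a} holds. Since $\lambda\leq1/(1+\theta)$, Lemma~\ref{lemma:mixing} gives the rest of \eqref{eq:corner}. Proposition~\ref{prop:corner} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:envelope}]
Under convex ESS constraints, the pairs $d_t=(x_t,u_t)$ satisfying \eqref{eq:cons-a} form a convex set. Hence the solutions of the Envelope model form a convex set too.

Let $d_t^\vee$ and $d_t^\wedge$ be the pairs of an Outer solution, with SoC trajectories $e^\vee$ and $e^\wedge$. Let $d_t^0=(x_t^0,u_t^0)$, where $u_{it}^0=F_i(p_{it}^{S0})$. By \eqref{eq:standby}, the standby step $e\mapsto\kappa e-u_t^0$ maps $X$ into itself. For each period $s$, we construct an Envelope solution whose widths vanish outside $s$. In each construction, $u_t^\dn$ and $u_t^\up$ are the minimum and maximum of the two withdrawals used.

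For $s=1$, use $d_1^\vee$ and $d_1^\wedge$ in period $1$, and $d_t^0$ afterwards. The two SoC vectors after period $1$ are the maximum and minimum of $e_1^\vee$ and $e_1^\wedge$. They lie in $X$ and stay there. The width is $w_1$.

For $s\geq2$, use $(d_t^\vee+d_t^\wedge)/2$ for both bounds when $t<s$, and $d_t^0$ when $t>s$. In period $s$, use $(d_s^\vee+d_s^0)/2$ and $(d_s^\wedge+d_s^0)/2$. Before period $s$, the SoC is $(e_t^\vee+e_t^\wedge)/2\in X$. The two choices in period $s$ lead to
\[
\tfrac12e_s^\vee+\tfrac12(\kappa e_{s-1}^\wedge-u_s^0)\quad\text{and}\quad\tfrac12e_s^\wedge+\tfrac12(\kappa e_{s-1}^\vee-u_s^0).
\]
Both lie in $X$. So do their maximum and minimum, which then stay in $X$. The width is $w_s/2$.

Average these $T$ solutions with weight $1/(2T-1)$ for $s=1$ and weight $2/(2T-1)$ for each $s\geq2$. The weights sum to $1$, and the resulting widths are $w/(2T-1)$.
\end{proof}

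\begin{proof}[Proof of Proposition~\ref{prop:single}]
Take a region feasible in the Two-Stage model, and let $I_t(p)=\{p^S:(p,p^S)\in Q_t\}$. For $p\in[p_t^{A\vee},p_t^{A\wedge}]$, this is a nonempty compact interval. The function $\max I_t(p)$ is concave, so it attains its minimum at an endpoint $\pi_t^\wedge$. Likewise, the convex function $\min I_t(p)$ attains its maximum at an endpoint $\pi_t^\vee$.

The trajectories $\pi^\vee$ and $\pi^\wedge$ lie in the region, so they are realizable. Let $p^{S\vee}$ and $p^{S\wedge}$ be the ESS powers of two realizations. For every $p\in[p_t^{A\vee},p_t^{A\wedge}]$,
\[
\max I_t(p)\geq p_t^{S\wedge},\qquad\min I_t(p)\leq p_t^{S\vee}.
\]
Apply Lemma~\ref{lemma:mixing} to these realizations with $\theta=1$ and $\lambda=1/2$, obtaining $\hat p^{S\vee}$, $\hat p^{S\wedge}$, $e^\dn$, and $e^\up$. Offer the region $\big([p^{A\vee},p^{A\wedge}]+p^{A0}\big)/2$, whose widths are $w/2$.

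Fix $t$, an offered setpoint $\hat p=(p+p_t^{A0})/2$, and $e\in[e_{t-1}^\dn,e_{t-1}^\up]$. Take $a\leq b$ from Lemma~\ref{lemma:limits}. By convexity, $I_t(\hat p)\supseteq(I_t(p)+p_t^{S0})/2$. Hence $\max I_t(\hat p)\geq\hat p_t^{S\wedge}\geq a$ and $\min I_t(\hat p)\leq\hat p_t^{S\vee}\leq b$. The interval $I_t(\hat p)$ therefore meets $[a,b]$, and Lemma~\ref{lemma:limits} gives the required transition into $[e_t^\dn,e_t^\up]$.
\end{proof}

\end{document}
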